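# Relaxing Noise Symmetry under Unknown Time-Varying Scale: Zero Median for Exact Confidence Regions, $L^p$-Centring for Conservative Ones

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sign-Perturbed Sums (SPS) gives exact finite-sample confidence regions under symmetric noise, and its variant LAD-SPS does so under zero-median noise. We ask which other relaxations of symmetry are possible, by any method. The regressors are deterministic, the noise terms are independent, and each term is either symmetric or an unknown real multiple of a shape from a given family. Consider a method that stays exact for one asymmetric shape having moments of some positive and some negative order, and whose decision has one-sided limits as a residual tends to zero. We prove that, at every sample size, either the method is uninformative, or the shape has zero median and the method is exact for all zero-median noises with densities. We then drop the restriction on the method. For shapes with all moments and a piecewise smooth density near the origin, and for bounded, persistently exciting regressors, we find the best polynomial rate at which regions can shrink under all symmetric noises with positive continuous densities and tails $O(x^{-a})$. For exact regions the exponent is $1/2$ if all shapes have zero median, and zero otherwise. For conservative regions it is $\min\{1/2,(1-(p-1)/a)_+\}$, where $p\ge1$ is the least order for which all shapes are $L^p$-centred, and it is zero if there is no such order. For $p>1$, an $L^p$ version of SPS attains it under a kurtosis bound, which is automatic for finitely many shapes.**

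## I. Introduction

A parameter estimate is of limited use in a safety-critical design unless its error can be bounded from the data at hand. The *Sign-Perturbed Sums* (SPS) method [4] supplies such a bound in the form of a confidence region whose coverage probability is *exact* at every sample size. It assumes that the noise terms are independent and symmetric, but their level may change arbitrarily over time.

Carè, Csáji and Campi [2] proposed two ways of going beyond symmetry. Their LAD-SPS, built around the least-absolute-deviation estimate, stays exact when the noise has zero median. Their Robust-SPS tolerates a bounded amount of asymmetry, at the cost of larger and conservative regions.

This raises the question of how far one can go. Could another algorithm be exact for zero-mean noise, or at least for one known skewed distribution? If exactness is given up, which asymmetries still allow the region to shrink, and how fast? We answer these questions for noise models that, like those of [2], leave the scale of each noise term free.

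### A. Problem Setting

The data come from

$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n, \tag{1}$$

with deterministic $\varphi_t\in\mathbb R^d$ and independent $N_t$. We write $\varepsilon_t(\theta)\triangleq Y_t-\varphi_t^{\mathrm T}\theta$ and $R_n\triangleq\frac1n\sum_t\varphi_t\varphi_t^{\mathrm T}$. A rational level $\alpha\in(0,1)$ is fixed throughout.

A *method* is any rule, possibly randomised, that returns a set $\widehat\Theta_n\subseteq\mathbb R^d$. We only require that the inclusion probability

$$K_\theta(x)\triangleq\mathbb P\{\theta\in\widehat\Theta_n\mid \varepsilon_t(\theta)=x_t,\ t=1,\dots,n\}$$

be a Borel function of $x\in\mathbb R^n$ for each $\theta$. The *radius* of the region is $\operatorname{rad}\widehat\Theta_n\triangleq\sup_{\theta\in\widehat\Theta_n}\|\theta-\theta^*\|$. Statements about it refer to outer probability.

A *shape* is a random variable $W$ that is not symmetric about zero and has $\mathbb P\{W=0\}=0$. For a nonempty family $\mathcal W$ of shapes, the noise model is

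$$\mathcal P(\mathcal W)\triangleq\{\text{symmetric laws}\}\cup\{\operatorname{Law}(\sigma W):W\in\mathcal W,\ \sigma\ne0\}.$$

A method is *exact* for $\mathcal W$ if $\mathbb P\{\theta^*\in\widehat\Theta_n\}=1-\alpha$ for all $\theta^*$ whenever each $N_t$ has its law in $\mathcal P(\mathcal W)$. It is *valid* if the same holds with "$\ge$". The method may be tailored to $\mathcal W$, which may consist of a single shape.

The results are expressed through the signed Mellin transform

$$M_W(s)\triangleq\mathbb E\big[\operatorname{sign}(W)\,|W|^s\big].$$

We call $W$ *$L^p$-centred* if $M_W(p-1)=0$. This is the first-order condition for zero to minimise $c\mapsto\mathbb E|W-c|^p$. It means zero median for $p=1$ and zero mean for $p=2$.

A shape is *regular* if all its moments are finite and, on some interval $(-x_0,x_0)$, its law has a density that is $C^\infty$ on each side of the origin, up to the endpoints. This density may vanish, or jump at the origin. Finitely supported shapes are regular, and so are both asymmetric noises simulated in [2]. For a family of regular shapes we define

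$$z^*\triangleq\min\{s\ge0:\ M_W(s)=0\text{ for all }W\in\mathcal W\},$$

with $z^*=\infty$ if there is no such $s$.

### B. Earlier Work on the Limits of the Symmetry Assumption

Exact regions under zero-median noise are constructed in [2], [3]. Symmetry can also be traded for exchangeable noise [10], [12] or for randomised inputs [16]. These two routes are closed when the scale varies freely and the regressors are given. Finite-sample bounds on the size of SPS regions under symmetry are proved in [17].

On the negative side, Lehmann and Stein [11] showed that a test which is exact under all symmetric laws must be exact conditionally on the absolute values. This does not determine which asymmetric laws the test can also accommodate. Bahadur and Savage [1] ruled out inference on an unrestricted mean, and [5] gives optimal rates for the mean under moment bounds. Both arguments use a class rich enough to contain arbitrary distant contaminations. Recently, Dutz and Zhang [7] characterised the hypotheses that admit a randomisation test, and showed that zero mean is not among them. Their result concerns tests based on group invariance. The lower bounds below assume no group structure and already apply to a single prescribed shape.

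Two proof ideas are borrowed. The use of Wiener's Tauberian theory for bounded completeness goes back to [8]; see also [13]. Making a function positive by convolution, when its Laplace transform is positive on the real axis, is a device found in [6] and, for stochastic dominance, in [15].

### C. Aim and Structure

Our aim is to classify the models $\mathcal P(\mathcal W)$. Let $\mathcal F_a$, $a>0$, be the set of symmetric, positive, continuous densities with tail probabilities $O(x^{-a})$. Let $r_{\rm exact}$ be the supremum of those $r>0$ for which some sequence of exact methods has $\operatorname{rad}\widehat\Theta_n=O_{\mathbb P}(n^{-r})$ under i.i.d. noise from each $f\in\mathcal F_a$. We set it to zero if there is no such $r$, and define $r_{\rm valid}$ in the same way. These exponents measure what protection against $\mathcal W$ costs when the noise is in fact symmetric.

For regular shapes, under the excitation and kurtosis conditions of Theorem 6, we prove

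$$r_{\rm exact}=\begin{cases}1/2,&z^*=0,\\0,&z^*>0,\end{cases}\qquad\quad r_{\rm valid}=\min\Big\{\frac12,\Big(1-\frac{z^*}{a}\Big)_+\Big\}. \tag{2}$$

Section II treats exact methods at a fixed sample size. Section III proves lower bounds for arbitrary methods. Section IV gives a matching algorithm and completes the proof of (2). Section V contains examples.

## II. Exact Regions at a Fixed Sample Size

A *signed mixture* is a measure

$$S+\sum_i\int\operatorname{Law}(\sigma W_i)\,\pi_i(d\sigma),$$

where the sum is finite, $W_i\in\mathcal W$, $S$ is a finite symmetric signed measure, and the $\pi_i$ are finite signed measures on $\mathbb R\setminus\{0\}$. It is a *positive mixture* if $S$ and all $\pi_i$ are nonnegative.

*Lemma 1:* Let $P_1,\dots,P_n$ have total mass one. If they are signed mixtures and the method is exact, then $\int K_\theta\,dP_1\cdots dP_n=1-\alpha$ for every $\theta$. If they are positive mixtures and the method is valid, the integral is at least $1-\alpha$.

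*Proof:* A symmetric signed measure is a linear combination of symmetric laws. By Fubini's theorem, the integral is therefore an average of coverage probabilities under $\mathcal P(\mathcal W)$, with weights of total mass one. In the second case the weights are nonnegative. ■

Since $\operatorname{Law}(\sigma W)+\operatorname{Law}(-\sigma W)$ is symmetric, the same argument shows that exactness for $\sigma>0$ implies exactness for all $\sigma\neq0$. Our results on exact methods thus hold even if the direction of the skew is known.

Call a method *non-oscillating* if, for every $\theta$ and $t$, the function $K_\theta(x)$ has limits as $x_t\downarrow0$ and as $x_t\uparrow0$, the other coordinates being fixed. SPS, LAD-SPS and their robustified versions are non-oscillating. Indeed, once their internal randomisation is fixed, their decisions depend on finitely many polynomial inequalities in $x$, and dominated convergence preserves the limits.

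*Lemma 2:* Let $W$ be a shape with $\mathbb E(|W|^\epsilon+|W|^{-\epsilon})<\infty$ for some $\epsilon>0$. Let $k:\mathbb R\to\mathbb R$ be bounded and Borel, with one-sided limits at zero. If $\int k\,dP=0$ for all $P\in\mathcal P(\{W\})$, then $k=c\operatorname{sign}$ almost everywhere, where $cM_W(0)=0$.

*Proof:* Symmetric two-point laws show that $k$ is odd. Put $c=k(0+)$. Letting $\sigma\downarrow0$ in $\mathbb E\,k(\sigma W)=0$ gives $cM_W(0)=0$.

The function $g(u)\triangleq k(e^u)-c$ is bounded and tends to zero as $u\to-\infty$. Define the signed measure $\mu(E)\triangleq\mathbb E[\operatorname{sign}(W)\mathbb 1\{-\log|W|\in E\}]$. Then

$$(g*\mu)(u)=\mathbb E\,k(e^uW)-cM_W(0)=0\quad\text{for all }u.$$

Because $W$ is asymmetric, $\mu\ne0$. Its Fourier transform $\hat\mu(\omega)=M_W(i\omega)$ is analytic near the real line, so its real zeros form a discrete set. All derivatives of $\hat\mu$ are bounded, so $\hat\mu\hat g=0$ holds for tempered distributions. Hence $\hat g$ is supported on that discrete set.

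Let $\chi$ be a Schwartz function whose Fourier transform has compact support. Then $g*\chi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to zero at $-\infty$, and therefore vanishes. Letting $\chi$ run through an approximate identity gives $g=0$ almost everywhere. ■

*Theorem 1 (Zero Median or No Information):* Let $W$ be as in Lemma 2, and let $n$ and the regressors be arbitrary. Suppose that a non-oscillating method is exact for $\{W\}$.

1. If $M_W(0)\ne0$, then $K_\theta=1-\alpha$ almost everywhere, for every $\theta$. Thus, under any noise with densities, every false parameter is included with the same probability as the true one.
2. If $M_W(0)=0$, the method is exact for all independent zero-median noises with densities. Moreover, almost everywhere,
$$K_\theta(x)=1-\alpha+\sum_{t=1}^n\operatorname{sign}(x_t)\,b_{\theta,t}(x), \tag{3}$$
where $b_{\theta,t}$ is bounded and does not depend on $x_t$.

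*Proof:* Put $k=K_\theta-(1-\alpha)$. Let $\mathcal L=L^1(\mathbb R)$ in case 1, and let $\mathcal L=\{\nu\in L^1(\mathbb R):\int\operatorname{sign}\cdot\,\nu=0\}$ in case 2. We claim that, for $j=0,\dots,n$,

$$\int k\;d\nu_1\cdots d\nu_j\,dP_{j+1}\cdots dP_n=0$$

for all signed densities $\nu_t\in\mathcal L$ and all $P_t\in\mathcal P(\{W\})$.

For $j=0$ this is exactness. Assume it for $j-1$, and integrate out every coordinate except the $j$th. The resulting function of $x_j$ has one-sided limits at zero by dominated convergence, so Lemma 2 applies. The function equals $c\operatorname{sign}$ almost everywhere, with $c=0$ in case 1. Its integral against $\nu_j\in\mathcal L$ is zero, which proves the claim. Taking $j=n$ gives part 1 and the exactness in part 2.

For (3), fix $\gamma\in L^1(\mathbb R)$ with $\int\operatorname{sign}\cdot\,\gamma=1$, and define

$$U_tk(x)\triangleq\operatorname{sign}(x_t)\int k(x_1,\dots,x_{t-1},y,x_{t+1},\dots,x_n)\gamma(y)\,dy.$$

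For arbitrary $p_t\in L^1(\mathbb R)$, the function $\nu_t=p_t-\gamma\int\operatorname{sign}\cdot\,p_t$ lies in $\mathcal L$. The claim then says that $\prod_t(I-U_t)k$ integrates to zero against $\prod_tp_t(x_t)$. Hence $\prod_t(I-U_t)k=0$ almost everywhere. Telescoping gives $k=\sum_tU_t\prod_{j<t}(I-U_j)k$, which is (3). ■

*Remark 1 (Oscillating Methods):* The limit condition cannot be removed. Let $W$ equal $1$ or $e^\pi$ with equal probabilities, so that $M_W(i)=0$. The rule

$$K_\theta(x)=1-\alpha+\min\{\alpha,1-\alpha\}\operatorname{sign}(x_1)\cos(\log|x_1|)$$

is exact and not constant. The next section covers such rules as well.

## III. Lower Bounds for Arbitrary Methods

We construct a symmetric density whose small translates are almost mixtures from $\mathcal P(\mathcal W)$. Under this density, a wrong parameter with admissible noise explains the data almost as well as the true parameter.

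Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $\theta$ or the method.

### A. A Density Whose Odd Derivatives Are Mixtures

If $\rho$ is integrable on $(0,\infty)$ with respect to $d\sigma/\sigma$, a change of variables shows that the odd measure

$$\int_0^\infty\big[\operatorname{Law}(\sigma W)-\operatorname{Law}(-\sigma W)\big]\rho(\sigma)\frac{d\sigma}\sigma$$

has the density

$$D_W\rho(x)\triangleq\frac1x\,\mathbb E\big[\operatorname{sign}(W)\,\rho(|x/W|)\big].$$

Call $z$ *admissible* if $0<z<\min\{z^*,a\}$. We also call $z=z^*$ admissible if $0<z^*<a$ and $z^*$ is a simple zero of some $M_W$, $W\in\mathcal W$.

*Lemma 3:* Let $\mathcal W$ consist of regular shapes, let $z$ be admissible, and let $J\ge0$ be an integer. There are a symmetric $C^\infty$ density $f$, finitely many $W_i\in\mathcal W$ and real functions $\rho_{ij}$ such that

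$$c\le(1+|x|)^{a+1}f(x)\le C,\qquad|f^{(k)}|\le C_kf\quad(k\ge1), \tag{4}$$

$$f^{(2j+1)}=\sum_iD_{W_i}\rho_{ij},\qquad|\rho_{ij}(\sigma)|\le C\min\{\sigma^2,\sigma^{-z}\}\quad(0\le j\le J). \tag{5}$$

*Proof:* Put $A=a+1$. Let $\mathcal E$ be the class of entire functions that are real on $\mathbb R$ and grow at most exponentially in each vertical strip. It is closed under sums, products, real translations and removal of real polynomial factors.

*Step 1: removing the common zeros.* Split $M_W$ according to whether $|W|<x_0$. The part with $|W|\ge x_0$ is entire and bounded in vertical strips. The other part is $\int_0^{x_0}x^sg(x)\,dx$ with $g\in C^\infty[0,x_0]$. By Taylor's formula it extends meromorphically, with at most simple poles at $-1,-2,\dots$, and it is bounded in vertical strips away from these poles. Therefore

$$\widetilde M_W(s)\triangleq M_W(s)/\Gamma(s+1)\in\mathcal E.$$

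This function has the same zeros as $M_W$ on $[0,\infty)$. It is not identically zero, since $W$ is asymmetric.

Choose $W_1\in\mathcal W$, with a simple zero at $z^*$ if $z=z^*$. The function $M_{W_1}$ has finitely many zeros in $[0,z]$. For each of them below $z^*$, add a shape whose transform does not vanish there. This gives a finite list $\{W_i\}$.

Let $\Pi$ be the monic polynomial whose roots are the common zeros of the $\widetilde M_{W_i}$ in $[0,A+2J]$, each with its smallest multiplicity. All roots of $\Pi$ are at least $z$, and a root at $z$ is simple. Define

$$g_i\triangleq\widetilde M_{W_i}/\Pi,\qquad H\triangleq\sum_ig_i^2,\qquad F(s)\triangleq\prod_{j=0}^JH(s+2j).$$

These functions belong to $\mathcal E$, and $F>0$ on $[0,A]$.

*Step 2: the candidate.* For $\tau>0$ and $x>0$, let

$$G(x)\triangleq\frac1{2\pi i}\int_{\operatorname{Re}s=A/2}x^{-s}\,\frac{e^{(\tau+1)s^2}F(s)}{s(A-s)}\,ds. \tag{6}$$

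The Gaussian factor justifies differentiation under the integral and all the contour shifts below. By conjugate symmetry, $G$ is real.

Shifting to the left shows that $G(x)-F(0)/A$ and all its derivatives vanish faster than any power as $x\downarrow0$. Hence $G(|x|)$ extends to a $C^\infty$ function on $\mathbb R$. Shifting to the right gives $G^{(k)}(x)=O(x^{-A-k})$ as $x\to\infty$.

*Step 3: positivity.* By Fourier inversion there is a real function $h$, decaying faster than any exponential, with

$$\int e^{sv}h(v)\,dv=e^{s^2}F(s).$$

It does not depend on $\tau$. Let $w_0(u)=A^{-1}\min\{1,e^{-Au}\}$, and let $w$ be its convolution with the $\mathcal N(0,2\tau)$ density. For $0<\operatorname{Re}s<A$ we have $\int e^{su}w(u)\,du=e^{\tau s^2}/(s(A-s))$. Thus $G(e^u)=(h*w)(u)$.

The function $\ell=\log w$ satisfies

$$-A\le\ell'\le0,\qquad-\frac1{2\tau}\le\ell''\le0.$$

The bounds on $\ell'$ are inherited from $w_0$. The upper bound on $\ell''$ holds because convolution preserves log-concavity. The lower bound holds because $\ell(u)+u^2/(4\tau)$ is the logarithm of the Laplace transform of a positive function, and so is convex.

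Fix $u$ and put $s=-\ell'(u)\in[0,A]$. Taylor's formula gives $w(u-v)/w(u)=e^{sv-\vartheta}$ with $0\le\vartheta\le v^2/(4\tau)$. Consequently,

$$\Big|\frac{G(e^u)}{w(u)}-e^{s^2}F(s)\Big|\le\frac1{4\tau}\int|h(v)|\,v^2e^{A|v|}\,dv.$$

Fix $\tau$ so large that the right side is below $\frac12\min_{[0,A]}F$. Then $G(e^u)/w(u)$ lies between two positive constants. So does $w/w_0$, because $e^{-A|v|}\le w_0(u-v)/w_0(u)\le e^{A|v|}$. Since $A>1$, we can normalise $G(|x|)$ to a density $f$. With Step 2, this proves (4).

*Step 4: the representation.* Differentiate (6) $2j+1$ times and substitute $\zeta=s+2j$. Differentiation produces the factor $-s(s+1)\cdots(s+2j)$, which cancels the pole at $s=0$. Also, $F(s)$ contains the factor $H(\zeta)$. Hence

$$xG^{(2j+1)}(x)=\frac1{2\pi i}\int_{\operatorname{Re}\zeta=0}x^{-\zeta}H(\zeta)E_j(\zeta)\,d\zeta, \tag{7}$$

where $E_j$ is analytic for $\operatorname{Re}\zeta<A+2j$, is real on the real axis, and has Gaussian decay in vertical strips. These properties allowed us to move the contour to $\operatorname{Re}\zeta=0$. Define the real functions

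$$\rho_{ij}(\sigma)\triangleq\frac1{2\pi i}\int_{\operatorname{Re}\zeta=0}\sigma^{-\zeta}\,\frac{g_i(\zeta)E_j(\zeta)}{\Gamma(\zeta+1)\Pi(\zeta)}\,d\zeta.$$

Moving the contour to $\operatorname{Re}\zeta=-2$ crosses no pole and gives the bound $C\sigma^2$. Moving it just past $z$ crosses at most a simple pole at $z$ and gives $C\sigma^{-z}$ for $\sigma\ge1$.

By Fubini's theorem, $xD_{W_i}\rho_{ij}(x)$ is the same integral with $\sigma=x$ and the extra factor $M_{W_i}(\zeta)$. Its integrand is then $x^{-\zeta}g_i(\zeta)^2E_j(\zeta)$. Summing over $i$ gives (7). After normalisation, (5) follows for $x>0$, and for $x<0$ by oddness. ■

### B. Imitating a Translation

*Lemma 4:* Let $0<z<a$, and let a symmetric density $f$ satisfy (4) and (5) with regular shapes $W_i$. For all sufficiently small $|\delta|$ there are probability densities $p_\delta$ and $q_\delta$ such that $p_\delta$ is a signed mixture, $q_\delta$ is a positive mixture, and

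$$\|p_\delta-f(\cdot+\delta)\|_1\le C|\delta|^{2J+3},\qquad\|q_\delta-p_\delta\|_1\le C|\delta|^{a/(a-z)}.$$

*Proof:* We may assume $0<|\delta|\le1$. The even part of $f(\cdot+\delta)$ is $e_\delta(x)=\frac12[f(x+\delta)+f(x-\delta)]$. It has mass one, and $e_\delta\ge cf$ by (4). Put

$$\rho_i\triangleq\sum_{j=0}^J\frac{\delta^{2j+1}}{(2j+1)!}\rho_{ij},\qquad p_\delta\triangleq e_\delta+\sum_iD_{W_i}\rho_i.$$

Taylor's formula for the odd part, together with (4) and (5), gives

$$|p_\delta(x)-f(x+\delta)|\le C|\delta|^{2J+3}f(x).$$

For small $|\delta|$, the signed mixture $p_\delta$ is therefore a probability density, and it satisfies the first bound.

To obtain a positive mixture, we discard the scales above some $T\ge1$. Let

$$Q\triangleq2\sum_i\int_0^T\big[\operatorname{Law}(\sigma W_i)\rho_i^+(\sigma)+\operatorname{Law}(-\sigma W_i)\rho_i^-(\sigma)\big]\frac{d\sigma}\sigma.$$

The odd part of $Q$ has density $\sum_iD_{W_i}(\rho_i\mathbb 1_{(0,T]})$. For $\sigma\le T$ we have $|\rho_i(\sigma)|\le C|\delta|T^{a-z}\min\{\sigma^2,\sigma^{-a}\}$. The density of the even part therefore satisfies

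$$Q_{\rm even}(x)\le C|\delta|T^{a-z}\sum_i\frac1{|x|}\,\mathbb E\min\{|x/W_i|^2,|x/W_i|^{-a}\}.$$

For $|x|\ge1$, each summand is at most $|x|^{-a-1}\mathbb E|W_i|^a$. For $|x|\le1$, each summand is bounded: regularity gives $\mathbb P\{|W_i|\le y\}\le Cy$, and so

$$\mathbb E\min\{x^2/W_i^2,1\}=\int_0^1\mathbb P\{|W_i|<|x|/\sqrt v\}\,dv\le C|x|.$$

Thus $Q_{\rm even}\le C|\delta|T^{a-z}f$.

Choose $T=(c_1/|\delta|)^{1/(a-z)}$, with $c_1$ so small that $Q_{\rm even}\le e_\delta$. For small $|\delta|$ we have $T\ge1$, and

$$q_\delta\triangleq Q+(e_\delta-Q_{\rm even})$$

is a positive mixture of mass one. Finally,

$$\|q_\delta-p_\delta\|_1\le2\sum_i\int_T^\infty|\rho_i(\sigma)|\frac{d\sigma}\sigma\le C|\delta|T^{-z}\le C|\delta|^{a/(a-z)}.\qquad■$$

### C. False Parameters Cannot Be Excluded

In the next two theorems, assume $\sup_t\|\varphi_t\|<\infty$.

*Theorem 2 (Exact Methods):* Let $W$ be regular with $M_W(0)\ne0$. For any $a,k>0$ there is a smooth $f\in\mathcal F_a$ such that, under i.i.d. noise with density $f$, every method that is exact for $\{W\}$ satisfies

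$$\big|\mathbb P\{\theta\in\widehat\Theta_n\}-(1-\alpha)\big|\le Cn\|\theta-\theta^*\|^k\quad\text{for all }n,\theta.$$

*Proof:* Since $z^*>0$, an admissible $z$ exists. Take $f$ from Lemma 3 with $2J+3\ge k$. The residuals at $\theta$ are independent with densities $f(\cdot+\delta_t)$, where $\delta_t=\varphi_t^{\mathrm T}(\theta-\theta^*)$.

If $\|\theta-\theta^*\|$ is below a fixed small constant, replace these densities by $p_{\delta_t}$. This changes the integral of $K_\theta$ by at most $\sum_tC|\delta_t|^{2J+3}$. By Lemma 1, the new integral equals $1-\alpha$. For the remaining $\theta$, the bound is trivial after increasing $C$. ■

*Theorem 3 (Valid Methods):* Let $\mathcal W$ consist of regular shapes, let $a>0$, and let $z$ be admissible. There is a smooth $f\in\mathcal F_a$ such that, under i.i.d. noise with density $f$, every method that is valid for $\mathcal W$ satisfies

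$$\mathbb P\{\theta\in\widehat\Theta_n\}\ge1-\alpha-Cn\|\theta-\theta^*\|^{a/(a-z)}\quad\text{for all }n,\theta.$$

*Proof:* Take $2J+3\ge a/(a-z)$. Repeat the preceding proof with $q_{\delta_t}$ in place of $p_{\delta_t}$, using the second part of Lemma 1. ■

In each theorem, one density $f$ serves for all sample sizes and all methods.

## IV. $L^p$-SPS

Theorem 3 shows that $L^p$-centring is necessary for a polynomial rate throughout $\mathcal F_a$. We now turn to sufficiency. For $p=1$ we use LAD-SPS. For $p>1$, put $z=p-1$, $\psi_z(x)=\operatorname{sign}(x)|x|^z$ and $v_t=R_n^{-1/2}\varphi_t$, where $R_n$ is assumed invertible. Define

$$S(\theta)\triangleq\sum_tv_t\psi_z(\varepsilon_t(\theta)),\qquad V(\theta)^2\triangleq\sum_t\|v_t\|^2|\varepsilon_t(\theta)|^{2z}.$$

Here $V(\theta)^2$ is the average squared norm of all $2^n$ sign-perturbed versions of $S(\theta)$. Given $\kappa\ge1$, the $L^p$-SPS region is

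$$\widehat\Theta_n^{(p)}\triangleq\Big\{\theta:\|S(\theta)\|\le\Big(\sqrt k+\frac2{\sqrt\alpha}\Big)V(\theta)\Big\},\qquad k\triangleq\Big\lceil8\kappa\log\frac2\alpha\Big\rceil.$$

It contains the minimiser of $\sum_t|\varepsilon_t(\theta)|^p$, where $S$ vanishes. Once the $v_t$ are computed, membership is checked in $O(nd)$ operations.

### A. Finite-Sample Confidence

*Theorem 4:* Suppose that each $N_t$ is either symmetric, or satisfies $\mathbb E\psi_z(N_t)=0$ and $\mathbb E|N_t|^{4z}\le\kappa(\mathbb E|N_t|^{2z})^2<\infty$. Then, whatever the scales of the noise terms,

$$\mathbb P\{\theta^*\in\widehat\Theta_n^{(p)}\}\ge1-\alpha.$$

*Proof:* We separate the dominant terms, as is customary for self-normalised sums [9]. Condition on the absolute values of the symmetric noise terms. The vectors $X_t=v_t\psi_z(N_t)$ are then independent and centred. With $s_t^2=\mathbb E\|X_t\|^2$, they satisfy $\mathbb E\|X_t\|^4\le\kappa s_t^4$.

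Relabel so that $s_1\ge s_2\ge\cdots$, and write $V=V(\theta^*)$. The Cauchy–Schwarz inequality gives $\|\sum_{t\le k}X_t\|\le\sqrt k\,V$. This settles the cases $n\le k$ and $s_k=0$.

Otherwise, put $U_t=(s_k/s_t)^2\|X_t\|^2$ for $t\le k$ and $U_t=\|X_t\|^2$ for $t>k$. Then $\sum_tU_t\le V^2$, and

$$b\triangleq\sum_t\mathbb EU_t=ks_k^2+\sum_{t>k}s_t^2,\qquad\sum_t\mathbb EU_t^2\le\kappa s_k^2b\le\frac{\kappa b^2}k.$$

Independent nonnegative variables satisfy $\mathbb P\{\sum_tU_t\le b-y\}\le\exp(-y^2/(2\sum_t\mathbb EU_t^2))$ for $y>0$ [14]. Hence

$$\mathbb P\{V^2\le b/2\}\le e^{-k/(8\kappa)}\le\alpha/2.$$

Markov's inequality gives $\mathbb P\{\|\sum_{t>k}X_t\|^2>2b/\alpha\}\le\alpha/2$. Outside these two events, $\|\sum_{t>k}X_t\|\le2V/\sqrt\alpha$, so $\theta^*$ is included. ■

### B. Size of the Regions

Assume from now on that, for some $B$,

$$\|\varphi_t\|\le B\ \text{ for all }t,\qquad R_n\succeq B^{-1}I\ \text{ for all large }n. \tag{8}$$

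Recall that LAD-SPS compares the norm of $\sum_tv_t\operatorname{sign}(\varepsilon_t(\theta))$ with the norms of a fixed number of randomly sign-perturbed copies. It is exact whenever the variables $\operatorname{sign}(N_t)$ are independent and symmetric [2], [4]. It excludes $\theta$ whenever the unperturbed norm is strictly the largest. We denote its region by $\widehat\Theta_n^{(1)}$ and put $\psi_0=\operatorname{sign}$.

*Theorem 5:* Assume (8), and let $0\le z<a$. Suppose that, for all $t$:

- $\mathbb E\psi_z(N_t)=0$;
- $\mathbb P\{|N_t|>x\}\le Bx^{-a}$ for $x>0$;
- the law of $N_t$ dominates $B^{-1}$ times Lebesgue measure on $[-1,1]$.

Then $\operatorname{rad}\widehat\Theta_n^{(z+1)}=O_{\mathbb P}(b_n/n)$, where

$$b_n=\begin{cases}\sqrt n,&z<a/2,\\\sqrt{n\log n},&z=a/2,\\n^{z/a},&z>a/2.\end{cases}$$

*Proof:* Write $\theta=\theta^*-yu$ with $y\ge0$ and $\|u\|=1$.

*Case $z>0$.* Put $\xi_t=\psi_z(N_t)$, and truncate these variables at the level $Dn^{z/a}$. The probability that any of them is affected is at most $BD^{-a/z}$. For fixed $D$, integration of the tail bound shows that the absolute values of the truncated means sum to $O(n^{z/a})$. Likewise, the truncated second moments sum to $O(b_n^2)$. Therefore

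$$\Xi_n\triangleq\Big\|\sum_t\varphi_t\xi_t\Big\|+\Big(\sum_t\xi_t^2\Big)^{1/2}=O_{\mathbb P}(b_n).$$

Let $\omega(y)=y$ for $y\le1$ and $\omega(y)=y^z$ for $y\ge1$. The function $\psi_z$ is strictly increasing, and

$$|\psi_z(x+v)-\psi_z(x)|\ge c\,\omega(|v|)\qquad(x\in[1/2,1],\ v\in\mathbb R).$$

Indeed, the ratio of the left side to $\omega(|v|)$ is continuous and positive for $v\neq0$. It has positive limits as $v\to0$ and $|v|\to\infty$, uniformly in $x$.

Let $\mathcal I=\{t\le n:N_t\in[1/2,1]\}$. By (8) and Chebyshev's inequality, $\sum_{t\in\mathcal I}\varphi_t\varphi_t^{\mathrm T}\succeq cnI$ with probability tending to one. On this event, since the regressors are bounded, every $u$ has $|\varphi_t^{\mathrm T}u|\ge c$ for at least $cn$ indices in $\mathcal I$. All terms of the following sum are nonnegative, so

$$\sum_t\varphi_t^{\mathrm T}u\,\big[\psi_z(N_t+y\varphi_t^{\mathrm T}u)-\xi_t\big]\ge cn\,\omega(y)\quad\text{for all }y,u. \tag{9}$$

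If $\theta$ is in the region, then (8) gives

$$\Big\|\sum_t\varphi_t\psi_z(\varepsilon_t(\theta))\Big\|\le CV(\theta)\le C(\Xi_n+\sqrt n\,y^z).$$

Combining this with (9) and $y^z\le1+\omega(y)$ yields

$$(cn-C\sqrt n)\,\omega(y)\le C(\Xi_n+\sqrt n).$$

Since $b_n/n\to0$, the assertion follows.

*Case $z=0$.* Given the data, the families of sets $\{t:\varepsilon_t(\theta)>0\}$ and $\{t:\varepsilon_t(\theta)<0\}$ have VC dimension at most $d+1$. For such a family, the expected supremum of the randomly signed sums of bounded weights is at most $C\sqrt n$ [18, Secs. 2.2 and 2.6]. Hence all perturbed sums are $O_{\mathbb P}(\sqrt n)$, uniformly in $\theta$. By symmetrisation, the same holds for the difference between $\sum_t\varphi_t\operatorname{sign}(\varepsilon_t(\theta))$ and its mean.

That mean vanishes at $\theta^*$. By the density bound and (8), its inner product with $u$ is at least

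$$B^{-1}\sum_t|\varphi_t^{\mathrm T}u|\min\{y|\varphi_t^{\mathrm T}u|,1\}\ge cn\min\{y,1\}.$$

Thus $\min\{y,1\}=O_{\mathbb P}(n^{-1/2})$, uniformly over the region. ■

### C. The Classification

*Theorem 6 (Optimal Exponents):* Let $\mathcal W$ consist of regular shapes, let $a>0$, and assume (8). If $0<z^*<a$, assume also

$$\kappa\triangleq\sup_{W\in\mathcal W}\frac{\mathbb E|W|^{4z^*}}{(\mathbb E|W|^{2z^*})^2}<\infty,$$

which is automatic for finite $\mathcal W$. Then (2) holds.

*Proof:* Any $f\in\mathcal F_a$ satisfies the noise conditions of Theorem 5 for $z<a$ and large $B$. If $z^*=0$, LAD-SPS is exact for $\mathcal W$ and attains the exponent $1/2$. If $0<z^*<a$, then $L^p$-SPS with $p=z^*+1$ is valid by Theorem 4. By Theorem 5 it attains the exponent $\min\{1/2,1-z^*/a\}$.

For the converse, note that $\operatorname{rad}\widehat\Theta_n\ge\|\theta-\theta^*\|$ whenever $\theta\in\widehat\Theta_n$. It therefore suffices to exhibit distant parameters that are included with probability at least $(1-\alpha)/2$.

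Under standard Gaussian noise, the data laws at $\theta$ and $\theta^*$ are within $B\sqrt n\|\theta-\theta^*\|$ in total variation. For every valid method, such parameters thus exist at distance $cn^{-1/2}$. Both exponents are consequently at most $1/2$.

Now let $z^*>0$. Some $W\in\mathcal W$ has $M_W(0)\ne0$. For exact methods, Theorem 2 gives the distance $cn^{-1/k}$ with $k$ arbitrary, so $r_{\rm exact}=0$. For valid methods, Theorem 3 gives the distance $cn^{-(1-z/a)}$. Letting $z\uparrow\min\{z^*,a\}$ gives $r_{\rm valid}\le(1-z^*/a)_+$. ■

*Remark 2 (Sharpness and Adaptation):* The upper and lower bounds have the same order, with no logarithmic gap, if $z^*<a/2$. This is also true if $a/2<z^*<a$ and $z^*$ is a simple zero of some $M_W$. Neither algorithm needs to know $a$.

## V. Examples

*The two-piece Laplace noise of [2].* Let $|W|$ be standard exponential, with an independent sign of mean $\gamma\ne0$. Then $M_W(s)=\gamma\,\Gamma(s+1)$, so $z^*=\infty$. Robust-SPS with asymmetry bound $|\gamma|<1$ is valid for this model. By Theorem 6, no valid replacement shrinks at a polynomial rate throughout $\mathcal F_a$. This holds however small $\gamma$ is, however large $a$ is, and even if the shape is known.

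*The shifted log-normal noise of [2].* Let $W=e^Z-1$ with $Z$ centred Gaussian. Here $z^*=0$, and LAD-SPS has the optimal rate. By Theorem 1, any non-oscillating exact method designed for this one shape is also exact for all independent zero-median noises with densities.

*A zero-mean shape.* Let $W=2$ with probability $1/3$ and $W=-1$ otherwise. Then $M_W(s)=(2^s-2)/3$ and $z^*=1$. Every non-oscillating exact method is uninformative. In contrast, $L^2$-SPS is valid, with radius of order $n^{-1/2}$ for $a>2$ and $n^{-(1-1/a)}$ for $1<a<2$.

For this shape the lower bounds hold at a familiar density. Let $f$ be Student's density with $a>1$ degrees of freedom, which satisfies (4). Put $h_j(x)=xf^{(2j+1)}(x)$ and

$$\rho_j(\sigma)=-\frac32\sum_{k\ge0}2^{-k}h_j(2^{-k}\sigma).$$

Then $\frac13\rho_j(x/2)-\frac23\rho_j(x)=h_j(x)$. The bound $|h_j(x)|\le C\min\{x^2,x^{-a-1}\}$ gives $|\rho_j(\sigma)|\le C\min\{\sigma^2,\sigma^{-1}\}$. Hence (5) holds with $z=1$ for every $J$. Theorem 2, for every $k$, and Theorem 3 therefore hold under Student noise.

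## VI. Conclusions

With deterministic regressors and a freely varying noise scale, the zero-median condition of LAD-SPS cannot be traded for another one. Within the class of regular shapes, it is the only relaxation of symmetry that allows exact regions to shrink polynomially throughout $\mathcal F_a$. Giving up exactness adds one family of possibilities, the $L^p$-centred noises, and their cost is determined by the first common nonnegative zero of the signed Mellin transforms.

The results have limits. The densities in Theorems 2 and 3 are in general constructed from the shapes, so better rates at other densities are not excluded. An exponent of zero does not exclude convergence slower than every power, and Theorems 1 and 2 do not address approximately exact coverage. Theorem 3 uses scale factors of both signs. Finally, the threshold of $L^p$-SPS was chosen for a short proof and is numerically conservative.
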